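\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Eigenvalue Estimators with Limited Storage]{Optimal Convergence Rate of Eigenvalue Estimators with Limited Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{PCA, online updating, eigenvalues, storage, Fisher information, rate of convergence}

\begin{abstract}
Online schemes for principal component analysis, such as Krasulina's, avoid storing a covariance matrix. We determine what this costs in the estimation of eigenvalues. Let $X_1,\dots,X_n$ be i.i.d.\ Gaussian vectors in $\mathbb R^d$ whose covariance has bounded condition number and distinct eigenvalues. For large $n$ we characterize, up to constant factors, all error covariance matrices that a one-pass estimator of the spectrum can attain with $s\gtrsim d\log n$ bits. No estimator does better than tracking $s/d$ eigenvectors at a time and dividing the stream among them. In particular, the optimal total squared error for any $r$ eigenvalues is of order $(r/n)\max(1,rd/s)$, against $r/n$ offline. Thus each eigenvalue estimated at the offline rate costs order $d$ bits, even if no eigenvector is requested. With $p$ passes the same results hold with $ps$ in place of $s$, up to a factor $\log^2 d$.
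\end{abstract}

\maketitle

\section{Introduction}

In principal component analysis (PCA), the eigenvectors give the directions of variation and the eigenvalues decide which directions matter. Let $X_1,\dots,X_n$ be i.i.d.\ $N(0,\Sigma)$ vectors in $\mathbb R^d$, where
\begin{equation}\label{model}
\Sigma=\sum_{j=1}^d\lambda_j\theta_j\theta_j^T,\qquad 1\le\lambda_1\le\dots\le\lambda_d\le\kappa .
\end{equation}
Both $\lambda=(\lambda_1,\dots,\lambda_d)$ and the orthogonal matrix $U=(\theta_1,\dots,\theta_d)$ are unknown, and our target is $\lambda$.

The offline theory is classical. If the eigenvalues are distinct, the sample eigenvalues are asymptotically independent with variances $2\lambda_j^2/n$ \cite{Anderson}. The sample covariance matrix, however, has order $d^2$ entries. The scheme of Krasulina \cite{Krasulina},
\[
V_{t+1}=V_t-\gamma_{t+1}\Big(\ip{X_{t+1}}{V_t}X_{t+1}-\frac{\ip{X_{t+1}}{V_t}^2}{|V_t|^2}V_t\Big),
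\]
approximates $\theta_1$ with only $d$ stored numbers, and that of Oja and Karhunen \cite{Oja} does the same for $\theta_d$. Chen \cite{Chen} studied the rate of Krasulina's estimators of $\lambda_1$ and $\theta_1$. He asked whether the offline rate can be reached with so little storage, and left the interior eigenvalues open.

For leading eigenvectors, later work shows that little is lost. Improving on \cite{BDF}, Jain et al.\ \cite{Jain} matched the matrix Bernstein bound for offline PCA. Pham, Rinaldo and Sarkar \cite{PRS} show that averaged Oja iterates attain the order of the leading error term of the maximum likelihood estimator. These schemes need hardly more space than their output. The whole spectrum consists of only $d$ numbers, so one might expect the same for eigenvalues.

There are also many lower bounds under memory constraints. They concern sparse regression \cite{SD}, correlation detection \cite{DS}, noiseless regression \cite{SSV}, null vectors \cite{DKS}, sparse PCA \cite{GHPS} and non-Gaussian component analysis \cite{PGVSV}. The closest in spirit to ours is \cite{Entropy}, which shows that estimating the entropy of a distribution on $k$ symbols to accuracy $\varepsilon$ with $s$ bits takes at least order $k/(s\varepsilon^2)$ samples. The closest in method are the bounds on the Fisher information of a short message \cite{BHO} and of a memory state in mean estimation \cite{WWD}. The latter bounds compare the number of bits with the number of parameters. That comparison cannot explain a loss here, because for known $U$ the $d$ running sums $\sum_t\ip{X_t}{\theta_j}^2$ are sufficient.

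In this paper we show that the unknown eigenvectors do cause a loss, and we find its order at every spectrum with separated eigenvalues and for every quadratic loss. The loss multiplies the leading $1/n$ term of the risk, so it is not a burn-in effect. With $O(d)$ stored numbers, any one eigenvalue can be estimated at the offline rate, but the risk for the whole spectrum exceeds the offline risk by a factor of order $d/\log n$.

The lower bound rests on an integration by parts over the orthogonal group. It splits the score into a part that a block of $d$ samples cannot predict and a part made of products of different samples. A small memory retains little of either. We use three earlier ideas along the way: Stein's method for concentration \cite{Chatterjee}, common randomness as a way to remove the correlation between two parties \cite{HLPS}, and the cleaning of communication protocols \cite{GSTW}. The matching estimator combines the folded spectrum method \cite{WZ}, the noisy power method \cite{HP} and multilevel averaging \cite{Giles}.

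\medskip
\noindent\textbf{Notations:} $|x|$, $|x|_1$ and $|x|_\infty$ are the Euclidean, $l^1$ and $l^\infty$ norms. For matrices, $\ip AB=\tr(A^TB)$, $|A|$ is the Frobenius norm, $\|A\|$ is the operator norm, $A\circ B$ is the entrywise product, and $\preceq$ is the semidefinite order. We write $\one=(1,\dots,1)^T$. The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\kappa$. Throughout, $n\ge d\ge2$.

\section{Main Results}

A \emph{$(p,s)$-scheme} reads $X_1,\dots,X_n$ in this order $p$ times. Between samples it keeps only a state in $\{0,1\}^s$. The next state may be any measurable function of the current state, the current sample, the time, and a random seed independent of the data. The output is a function of the last state and the seed. Computation is not restricted. Storing $O(d)$ numbers with $O(\log n)$ digits corresponds to $s=O(d\log n)$. Put
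\[
\bar s=s\quad\text{if }p=1,\qquad \bar s=ps\log^2(2d)\quad\text{if }p\ge2 .
\]
Let $\Lambda_\gamma$ be the set of spectra in \eqref{model} with $\lambda_{j+1}-\lambda_j\ge\gamma$ for all $j$. Define
\[
\mathcal W(k)=\Big\{w\in[1/d,1]^d:\ \sum_jw_j\le k\Big\},\qquad F(w)=\diag(w)+\frac{\one\one^T}{d}.
\]
One should read $w_j$ as the fraction of the stream spent on the $j$th eigenvector. The rank-one term reflects that $\tr\Sigma$ can be estimated by averaging $|X_t|^2$.

The first theorem says that every scheme behaves as if it had chosen such fractions.

\begin{theorem}\label{lower}
Let $s\ge2d$, $\delta=\sqrt{d/n}$ and $\mathcal Q=\lambda^0+[-\delta,\delta]^d\subset\Lambda_0$. Draw $U$ from Haar measure and, independently, $\lambda$ from the density $\prod_j\delta^{-1}\cos^2\big(\pi(\lambda_j-\lambda_j^0)/(2\delta)\big)$ on $\mathcal Q$. For every $(p,s)$-scheme with output $\hat\lambda\in\mathbb R^d$ there is $w\in\mathcal W(\bar s/d)$ such that
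\[
E\big[(\hat\lambda-\lambda)(\hat\lambda-\lambda)^T\big]\succeq\frac cn\,F(w)^{-1}.
\]
\end{theorem}

Conversely, every choice of fractions can be realized.

\begin{theorem}\label{upper}
Let $0<\gamma\le1$, $n\ge(2d/\gamma)^C$ and $s\ge Cd\log n$. For every $w\in\mathcal W(ps/d)$ there is a $(p,s)$-scheme such that, for all $\Sigma$ with $\lambda\in\Lambda_\gamma$,
\[
E\big[(\hat\lambda-\lambda)(\hat\lambda-\lambda)^T\big]\preceq\frac Cn\,F(w)^{-1}.
\]
\end{theorem}

In particular, we obtain the local minimax rates for one pass, with no logarithmic gap.

\begin{corollary}\label{cor}
Let the assumptions of both theorems hold, with $\mathcal Q\subset\Lambda_\gamma$. Take infima over $(1,s)$-schemes and suprema over $\Sigma$ with $\lambda\in\mathcal Q$. For every set $J$ of $r$ indices and every $g\in\mathbb R^d$,
\begin{align}
\inf\sup\sum_{j\in J}E(\hat\lambda_j-\lambda_j)^2&\asymp\frac rn\Big(1\vee\frac{rd}s\Big),\label{setrate}\\
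\inf\sup E\big(\hat\psi-\ip g\lambda\big)^2&\asymp\frac1n\Big(|g|^2+\frac ds\min_{a\in\mathbb R}|g-a\one|_1^2\Big).\label{linrate}
\end{align}
For $p$ passes, the upper bounds hold with $ps$ and the lower bounds with $\bar s$ in place of $s$.
\end{corollary}

The lower bound for a set of eigenvalues extends to every memory size, and the remaining eigenvalues need not be distinct.

\begin{theorem}\label{subset}
Let $s\ge1$ and let $J$ be a set of $r$ indices. Let $\mathcal Q_J$ be the box obtained from $\lambda^0$ by varying each coordinate in $J$ by at most $\sqrt{d/n}$, and assume $\mathcal Q_J\subset\Lambda_0$. Every $(p,s)$-scheme satisfies
\[
\sup_{\Sigma:\,\lambda\in\mathcal Q_J}\ \sum_{j\in J}E(\hat\lambda_j-\lambda_j)^2\ge\frac{cr}n\Big(1\vee\frac{rd}{\bar s+r}\Big).
\]
\end{theorem}

For $J=\{1\}$ and one pass, the risk is at least $cd/(sn)$. So storage linear in $d$, as in Krasulina's scheme, is necessary for the offline rate even when only the number $\lambda_1$ is wanted. For $r=d$, a scheme storing $O(d)$ numbers needs at least order $d/(\log n\log^2d)$ passes to reach the offline rate.

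Note that the lower bounds also apply to a part of an arbitrary spectrum. If $m$ eigenvalues lie within a factor $\kappa$ of each other, the bounds hold for them after rescaling, with $m$ in place of $d$. Indeed, the seed can complete samples in $\mathbb R^m$ to samples in $\mathbb R^d$.

\section{Proof of the Theorems}

Call a random vector $V$ \emph{$\sigma^2$-subgaussian} if $Ee^{\ip uV}\le e^{\sigma^2|u|^2/2}$ for all $u$. Such a vector is centered. We use without further mention that a standard Gaussian $a\times b$ matrix $Z$ has $E\|Z\|^{2q}\le C(a+b)^q$ for $q\le3$ \cite[Section 4.4]{Vershynin}. We begin with a standard fact, in which $H$ denotes entropy in nats.

\begin{lemma}\label{entropy}
If $V$ is $1$-subgaussian and $M$ is discrete, then $E|E[V|M]|^2\le2H(M)$.
\end{lemma}

\begin{proof}
Let $a=E[V|M=m]$. By Jensen's inequality,
\[
e^{|a|^2}\le E[e^{\ip aV}|M=m]\le e^{|a|^2/2}/P(M=m).
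\]
Take logarithms and average over $m$.
\end{proof}

Until the end of Lemma \ref{info} we fix $\lambda$ and the seed, so that the scheme is deterministic, and we let $U$ be Haar distributed. For an interval $T$ of sample indices, let $\Pi_T$ be the list of the $2p$ states with which the scheme enters and leaves $T$. Define the seminorm
\[
[f]_T=\big(E\,(E[f|\Pi_T,U])^2\big)^{1/2}.
\]

\begin{lemma}\label{intervals}
Let intervals $T_1,\dots,T_m$ partition $T$. Let $f_i$ be a square integrable function of $U$ and the samples in $T_i$, with $E[f_i|U]=0$. Then $[\sum_if_i]_T^2\le\sum_i[f_i]_{T_i}^2$.
\end{lemma}

\begin{proof}
Condition on $U$ and let $\Pi=(\Pi_{T_1},\dots,\Pi_{T_m})$. Prescribing $\Pi$ imposes one condition on the samples of each $T_i$, namely that they carry the given entering states to the given leaving states. It also imposes one condition on the samples outside $T$. Hence the pieces are independent given $\Pi$, and the law of the $i$th piece depends only on $\Pi_{T_i}$. Thus $E[f_i|\Pi]=E[f_i|\Pi_{T_i}]$. For $i\ne j$, the product $E[f_i|\Pi]E[f_j|\Pi]=E[f_if_j|\Pi]$ has mean zero. Since $\Pi$ determines $\Pi_T$, Jensen's inequality finishes the proof.
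\end{proof}

The next three lemmas concern two parties, Alice and Bob, with independent inputs $\mathsf A$ and $\mathsf B$. They speak in a fixed order and produce a conversation $\Pi$ of $\ell$ bits. Each bit is a function of the speaker's input and the earlier bits. Prescribing the first $t$ bits imposes one condition on $\mathsf A$ and one on $\mathsf B$. So the inputs remain independent given these bits, and also after further conditioning on a function of each input and these bits.

The following construction adapts the cleaning of Gaussian protocols in \cite{GSTW}.

\begin{lemma}\label{clean}
Let $V$ and $Y$ be functions of $\mathsf A$, with $V$ $1$-subgaussian given $Y$. There are $\sigma$-fields $\sigma(Y)=\mathcal A_0\subset\dots\subset\mathcal A_\ell$, where $\mathcal A_t$ is generated by the first $t$ bits and by functions of $\mathsf A$ and these bits, such that
\[
\Cov(V|\mathcal A_t)\preceq16I\ \text{ for all }t,\qquad E\big[|\alpha|^2\,\big|\,Y,\mathsf B\big]\le4\ell,\quad\text{where }\alpha=E[V|\mathcal A_\ell].
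\]
When Bob speaks, only his bit is added to the $\sigma$-field.
\end{lemma}

\begin{proof}
Alice keeps a private record consisting of the bits of $\Pi$ and some integers. Consider the mean $a$ and the covariance of $V$ given $Y$ and the current record. Initially this covariance is at most $I$. Whenever its top eigenvalue $\sigma^2$ exceeds $16$, with unit eigenvector $u$, she appends the integer $\xi$ nearest to $\ip u{V-a}/\sigma$. Otherwise she appends the next bit of $\Pi$, or stops if none is left. Let $\mathcal A_t$ be generated by $Y$ and the record just before bit $t+1$, or by $Y$ and the complete record if $t=\ell$. A bit of Bob does not change the conditional law of $\mathsf A$, so no integer follows it.

Conditioning also on $\mathsf B$ changes none of these conditional laws, so we may fix $Y$ and $\mathsf B$. Given the past, $E\xi^2\le9/4$, and hence
\[
H(\xi)\le E\xi^2+\log\sum_{m\in\mathbb Z}e^{-m^2}<3 .
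\]
Once $\xi$ is known, $\ip uV$ lies in an interval of length $\sigma$ and has variance at most $\sigma^2/4$. So each integer raises $|a|^2$ by at least $3\sigma^2/4>12$ in conditional expectation. Cut the record after a fixed number of symbols, and let $N$ count its integers. By Lemma \ref{entropy} and the chain rule for entropy,
\[
12EN\le E|a|^2\le2\ell+6EN .
\]
Thus $EN\le\ell/3$ and $E|a|^2\le4\ell$, wherever the cut is made. Therefore the record is finite almost surely, and Fatou's lemma gives the claim.
\end{proof}

We call $\alpha$ the \emph{clean estimate} of $V$ given $Y$.

\begin{lemma}\label{bilinear}
Let $\alpha$ be Alice's clean estimate of $V$ given $Y_A$, and let $\beta$ be Bob's clean estimate of $W$ given $Y_B$. If $Q$ is a linear map depending only on $(Y_A,Y_B)$, then
\[
E\big(E[\ip V{QW}|\Pi,\mathsf B]\big)^2\le E\ip\alpha{QW}^2\le16\,E\big[|Q^T\alpha|^2+|Q\beta|^2\big]\le128\,\ell\,E\|Q\|^2 .
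\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's, because $E[V|\mathcal A_\ell,\mathsf B]=\alpha$. The last follows from Lemma \ref{clean}. For the middle one, condition on $(Y_A,Y_B)$. Let $\mathcal F_t$ be generated by the $\sigma$-fields of both parties at time $t$. Given $\mathcal F_t$, the vectors $V,W$ are independent, with means $\alpha_t,\beta_t$ and covariances $A_t,B_t\preceq16I$. Therefore
\[
E[\ip V{QW}^2|\mathcal F_t]=\tr(A_tQB_tQ^T)+\Xi_t,
\]
where
\[
\Xi_t=\ip{\alpha_t}{Q\beta_t}^2+\alpha_t^TQB_tQ^T\alpha_t+\beta_t^TQ^TA_tQ\beta_t .
\]
The left side is a martingale and $\Xi_0=0$. So $E\Xi_\ell$ is the total expected decrease of $\tr(A_tQB_tQ^T)$.

Suppose Alice sends bit $t$, and put $\Delta=\alpha_t-\alpha_{t-1}$. Then $B_t=B_{t-1}$ and $A_{t-1}-E[A_t|\mathcal F_{t-1}]=E[\Delta\Delta^T|\mathcal F_{t-1}]$. The expected decrease is thus $E[\Delta^TQB_tQ^T\Delta]\le16E|Q^T\Delta|^2$. Bob's steps are symmetric. By orthogonality of martingale increments, $E\Xi_\ell\le16E[|Q^T\alpha|^2+|Q\beta|^2]$. Finally, $E\ip\alpha{QW}^2$ is the expectation of the first two terms of $\Xi_\ell$.
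\end{proof}

\begin{lemma}\label{quartic}
Suppose the inputs contain standard Gaussian matrices $Z_A$ and $Z_B$, each with $d$ columns and at most $m\le d$ rows. Put $K_A=Z_A^TZ_A-EZ_A^TZ_A$, and define $K_B$ likewise. For fixed diagonal matrices $D,D'$ of operator norm at most one,
\[
E\big(E[\tr(K_ADK_BD')|\Pi]\big)^2\le C\ell md .
\]
\end{lemma}

\begin{proof}
Give Alice an independent copy $Z_A'$ of $Z_A$, which the conversation ignores. Then $Y_A=(Z_A+Z_A')/\sqrt2$ and $V=(Z_A-Z_A')/\sqrt2$ are independent standard Gaussian matrices, and
\begin{equation}\label{linearize}
Z_A^TZ_A-Z_A'^TZ_A'=Y_A^TV+V^TY_A .
\end{equation}
Averaging over $Z_A'$ turns this matrix into $K_A$. Define $Y_B,W$ in the same way for Bob. We may then replace $K_A$ and $K_B$ by $Y_A^TV+V^TY_A$ and $Y_B^TW+W^TY_B$. The trace becomes a sum of four terms $\ip V{QW}$. Up to exchanging $D$ and $D'$, the maps $Q$ are
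\[
Q_1W=(Y_ADY_B^T)WD'\qquad\text{and}\qquad Q_2W=Y_ADW^TY_BD' .
\]

Given $Y_A$, the matrix $Y_ADY_B^T$ is distributed as $(Y_AD^2Y_A^T)^{1/2}$ times a standard Gaussian matrix of size at most $m\times m$. Hence $E\|Q_1\|^2\le Cmd$, and Lemma \ref{bilinear} settles $Q_1$.

For $Q_2$, let $\alpha,\beta$ be the clean estimates of $V$ given $Y_A$ and of $W$ given $Y_B$. We have
\[
|Q_2^T\alpha|\le\|Y_A\|\,|\alpha D'Y_B^T|,\qquad |Q_2\beta|\le\|Y_B\|\,|\beta DY_A^T| .
\]
By Lemma \ref{bilinear} and symmetry, it suffices to bound the second moment of the first product. For this we apply Lemma \ref{bilinear} a second time. Alice keeps $\alpha$, while Bob now takes $Y_B$ as his vector, with clean estimate $\beta'$ given no side information. The $(i,j)$ entry of $\|Y_A\|\alpha D'Y_B^T$ is $\ip\alpha{Q_{ij}Y_B}$, where $Q_{ij}Y=\|Y_A\|e_ie_j^TYD'$. Summing over $i,j$,
\[
E\big[\|Y_A\|^2|\alpha D'Y_B^T|^2\big]\le16m\,E\big[\|Y_A\|^2(|\alpha|^2+|\beta'|^2)\big]\le128\,m\ell\,E\|Y_A\|^2\le C\ell md.\qedhere
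\]
\end{proof}

We return to the eigenvalues. Fix $v\in\mathbb R^d$ with $\ip v\one=0$ and $|v|_\infty\le1$, and put $b_j=v_j/\lambda_j$. The vectors $z_t$ with coordinates $z_{tj}=\ip{X_t}{\theta_j}/\sqrt{\lambda_j}$ are standard Gaussian and independent of $U$. Let $T$ be a block of $d$ consecutive indices. With $U$ held fixed, the score of this block for moving $\lambda$ in the direction $v$ is
\[
L_T=\frac12\sum_{t\in T}\sum_jb_j(z_{tj}^2-1).
\]
We will show that $[L_T]_T^2\le C(\bar s+|v|^2)$, whereas $EL_T^2\asymp d|v|^2$. Define
\[
a_{ij}=\frac{b_i-b_j}{\tr\Sigma},\qquad h_i=\sum_ja_{ij},\qquad m_{ij}=a_{ij}\Big(\frac1{\lambda_i}-\frac1{\lambda_j}\Big),\qquad q_{ij}=a_{ij}(\lambda_j-\lambda_i).
\]
The matrices $m$ and $q$ are symmetric with zero diagonal, and $q_{ij}=\lambda_i\lambda_jm_{ij}$. Write $\widetilde A=U^TAU$. For a symmetric matrix $S$, define a symmetric matrix $G=G(U,S)$ by requiring, for all symmetric $A$,
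\begin{equation}\label{G}
\ip GA=\sum_ih_i\widetilde A_{ii}+\sum_{i<j}m_{ij}\widetilde S_{ij}\widetilde A_{ij}.
\end{equation}
The point of this choice is that $G$ cannot be predicted from data whose scatter matrix is $S$.

\begin{lemma}\label{stein}
Fix $S$, and let $U$ have density proportional to $\exp(-\frac12\sum_i\widetilde S_{ii}/\lambda_i)$ with respect to Haar measure. Then $G$ is $\tau$-subgaussian, where $\tau=12(1+\|S\|/d)/d$.
\end{lemma}

\begin{proof}
Let $E_{ij}=e_je_i^T-e_ie_j^T$, and let $\partial_{ij}$ be the derivative along $Ue^{tE_{ij}}$ at $t=0$. Then $\partial_{ij}\theta_i=\theta_j$ and $\partial_{ij}\theta_j=-\theta_i$. Hence $\partial_{ij}\widetilde A_{ij}=\widetilde A_{jj}-\widetilde A_{ii}$, and the derivative of the log density is $(1/\lambda_j-1/\lambda_i)\widetilde S_{ij}$. By invariance of Haar measure, every smooth $f$ satisfies
\[
E\Big[f\cdot\Big(\widetilde A_{ii}-\widetilde A_{jj}+\Big(\frac1{\lambda_i}-\frac1{\lambda_j}\Big)\widetilde S_{ij}\widetilde A_{ij}\Big)\Big]=E\big[\widetilde A_{ij}\,\partial_{ij}f\big].
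\]
Multiply by $a_{ij}$ and sum over $i<j$. With $\Phi=\ip GA$ this gives
\begin{equation}\label{ibp}
E[f\Phi]=E[\partial f],
\end{equation}
where $\partial$ is the derivative in the direction $\Omega=\sum_{i<j}a_{ij}\widetilde A_{ij}E_{ij}$.

We have $|a_{ij}|,|m_{ij}|\le2/d$, $|h|_\infty\le2$ and $|\Omega|\le2|A|/d$. Expanding $(b_i-b_j)(1/\lambda_i-1/\lambda_j)$ into four products shows that $\|m\circ\widetilde S\|\le4\|S\|/d$. Now
\[
\Phi=\ip{\diag h}{\widetilde A}+\tfrac12\ip{m\circ\widetilde S}{\widetilde A},\qquad\partial\widetilde A=\widetilde A\Omega-\Omega\widetilde A,\qquad\partial\widetilde S=\widetilde S\Omega-\Omega\widetilde S .
\]
Therefore
\[
|\partial\Phi|\le\Big(2|h|_\infty+\|m\circ\widetilde S\|+\max_{i,j}|m_{ij}|\,\|S\|\Big)|A|\,|\Omega|\le\tau|A|^2 .
\]
Taking $f=e^{t\Phi}$ in \eqref{ibp} gives $\frac d{dt}\log Ee^{t\Phi}\le t\tau|A|^2$ for $t\ge0$. Integrate over $[0,1]$.
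\end{proof}

Let $\mathbf X$ be the $d\times d$ matrix whose rows are the samples in $T$. With $N=U^T\mathbf X^T\mathbf XU$, put
\[
\Psi(\mathbf X)=\sum_ih_iN_{ii}+\sum_{i<j}m_{ij}N_{ij}^2 .
\]
Substitute $N_{ij}=\sqrt{\lambda_i\lambda_j}\sum_tz_{ti}z_{tj}$. Write $\zeta_{ti}=z_{ti}^2-1$, so that $z_{ti}^2z_{tj}^2=1+\zeta_{ti}+\zeta_{tj}+\zeta_{ti}\zeta_{tj}$. The coefficient of $\zeta_{ti}$ in $\Psi$ is then
\[
h_i\lambda_i+\sum_jq_{ij}=\sum_ja_{ij}\lambda_j=b_i,
\]
because $\sum_jb_j\lambda_j=0$. With $\xi_t=z_tz_t^T-I$, we obtain the decomposition
\begin{equation}\label{decomp}
\Psi-E[\Psi|U]=2L_T+R_1+R_2,
\end{equation}
where
\[
R_1=\sum_{t\in T}\sum_{i<j}q_{ij}\zeta_{ti}\zeta_{tj},\qquad R_2=\sum_{t,t'\in T,\ t'<t}\ip{q\circ\xi_{t'}}{\xi_t}.
\]
The terms of $R_1$ are orthogonal, and $\sum_{i<j}(b_i-b_j)^2\le d|b|^2$. Thus
\begin{equation}\label{R1}
[R_1]_T^2\le ER_1^2=4d\sum_{i<j}q_{ij}^2\le4\kappa^2|v|^2 .
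\end{equation}
The next two lemmas bound the other two terms of \eqref{decomp} by the storage.

\begin{lemma}\label{Psi}
$\big[\Psi-E[\Psi|U]\big]_T^2\le Cps$.
\end{lemma}

\begin{proof}
Given $U$, let $Y,Y'$ be independent $d\times d$ matrices with i.i.d.\ $N(0,\Sigma)$ rows. Let $O$ be a Haar orthogonal matrix independent of everything else, and put
\[
\mathbf X=\frac{Y+OY'}{\sqrt2},\qquad\mathbf X'=\frac{Y-OY'}{\sqrt2}.
\]
Given $U$, these are two independent blocks of samples. We feed $\mathbf X$ to the scheme as the block $T$ and discard $\mathbf X'$. The matrix
\[
S=\mathbf X^T\mathbf X+\mathbf X'^T\mathbf X'=Y^TY+Y'^TY'
\]
does not depend on $O$. By \eqref{G}, with $G=G(U,S)$,
\[
\Psi(\mathbf X)-\Psi(\mathbf X')=\ip G{\mathbf X^T\mathbf X-\mathbf X'^T\mathbf X'}=2\ip O{YGY'^T}.
\]
Since $\mathbf X'$ is independent of $\Pi_T$ given $U$, the seminorm to be bounded equals $2[\ip O{YGY'^T}]_T$.

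Condition on $(Y,Y')$. Give $O$ to Alice, and give $U$ and all samples outside $T$ to Bob. Their inputs are independent. They can run the scheme by exchanging $\Pi_T$, which takes $2ps$ bits. The conditional law of $U$ is the one in Lemma \ref{stein}, and $|Y^TAY'|\le\|S\|\,|A|$ for every $A$. So Bob's vector $YGY'^T$ is $\tau\|S\|^2$-subgaussian.

Alice's vector $O$ is $(C/d)$-subgaussian. To see this, write a standard Gaussian matrix as $Z=O(Z^TZ)^{1/2}$, with independent factors. By symmetry $E[Z|O]=\mu O$, where $d\mu=E\tr(Z^TZ)^{1/2}\ge E[|Z|^2/\|Z\|]\ge cd^{3/2}$. Jensen's inequality gives $Ee^{\mu\ip AO}\le e^{|A|^2/2}$.

Lemma \ref{bilinear}, with $Q$ the identity, now yields
\[
[\ip O{YGY'^T}]_T^2\le C\,ps\,E[\tau\|S\|^2]/d\le Cps .\qedhere
\]
\end{proof}

\begin{lemma}\label{R2}
$[R_2]_T^2\le C\bar s$.
\end{lemma}

\begin{proof}
Condition on $U$, and first let $p=1$. Number the block $1,\dots,d$ and let $M_t$ be the state after its $t$th sample. Condition also on $M_0$, which is independent of the block. Put $K_t=\sum_{t'\le t}\xi_{t'}$ and $\bar K_t=E[K_t|M_t]$. Given $M_{t-1}$, the matrix $K_{t-1}$ is independent of $(z_t,M_d)$. Hence
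\[
E[R_2|M_d]=E\Big[\sum_t\ip{q\circ\bar K_{t-1}}{\xi_t}\,\Big|\,M_d\Big].
\]
The summands are martingale differences, so the second moment is at most
\[
2\sum_tE|q\circ\bar K_{t-1}|^2\le Cd^{-2}\sum_tE|\bar K_{t-1}|^2 .
\]
As in \eqref{linearize}, $\bar K_t=E[Y^TV+V^TY|M_t]$ for independent standard Gaussian $t\times d$ matrices $Y,V$. Lemma \ref{entropy}, applied given $Y$, shows that
\[
E|\bar K_t|^2\le4E\big[\|Y\|^2\,|E[V|M_t,Y]|^2\big]\le Cds .
\]
This proves the case $p=1$.

For $p\ge2$, halve $T$ repeatedly, as evenly as possible, until only singletons remain. This takes $\lceil\log_2d\rceil$ levels. Each pair $t'<t$ is separated exactly once. So $R_2=\sum_{T'}f_{T'}$, where $f_{T'}=\ip{q\circ K_A}{K_B}$ and $K_A,K_B$ are the sums of $\xi_t$ over the two halves of the interval $T'$. Expanding $(b_i-b_j)(\lambda_j-\lambda_i)$ writes $f_{T'}$ as a combination of four traces of the form in Lemma \ref{quartic}, with coefficients of size at most $C/d$.

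Give Alice the first half of $T'$ and Bob all other samples. They can run the scheme and announce $\Pi_{T'}$ using $3ps$ bits. Hence $[f_{T'}]_{T'}^2\le Cps\,\#T'/d$. By Lemma \ref{intervals}, the sum over one level has $[\,\cdot\,]_T^2\le Cps$. The triangle inequality over the levels finishes the proof.
\end{proof}

Let $\mathcal I(\lambda,U)$ be the Fisher information matrix of the last state about $\lambda$ when $U$ is held fixed, and let $\mathcal I(\lambda)$ be its Haar average. It is well defined, because the probability of each state is a smooth function of $\lambda$ that is either positive or identically zero. The full sample has information $\diag(n/(2\lambda_j^2))$, so $\mathcal I(\lambda)\preceq(n/2)I$. The following inequality is the source of all our lower bounds.

\begin{lemma}\label{info}
For every $\lambda\in[1,\kappa]^d$ and every $v\in\mathbb R^d$,
\begin{equation}\label{infoineq}
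v^T\mathcal I(\lambda)v\le\frac{Cn}d\Big(\bar s\,|v|_\infty^2+|v|^2+\ip v\one^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\ip v\one=0$ and $|v|_\infty=1$. Append ignored samples to obtain $\lceil n/d\rceil\le2n/d$ full blocks. The score of the last state is the conditional expectation of $\sum_TL_T$ given that state and $U$. So Lemma \ref{intervals} gives $v^T\mathcal I(\lambda)v\le\sum_T[L_T]_T^2$. By \eqref{decomp}, \eqref{R1} and Lemmas \ref{Psi} and \ref{R2}, each term is at most $C(\bar s+|v|^2)$.

In general, write $v=v'+\ip v\one\one/d$. Then $\ip{v'}\one=0$, $|v'|\le|v|$ and $|v'|_\infty\le2|v|_\infty$. Apply the first case, after scaling, to $v'$, and apply $\mathcal I(\lambda)\preceq(n/2)I$ to the remainder.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use two known results. The van Trees inequality \cite{GL} says that the Bayes error matrix is at least the inverse of the sum of the average Fisher information and the information of the prior. The little Grothendieck theorem \cite[Section 5]{Pisier} says that if $A\succeq0$ and $v^TAv\le K$ whenever $|v|_\infty\le1$, then there is a diagonal matrix $D\succeq A$ with $\tr D\le\pi K/2$.

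Let $\bar{\mathcal I}$ be the average of $\mathcal I(\lambda)$ over the prior and the seed. It satisfies \eqref{infoineq} and $\bar{\mathcal I}\preceq(n/2)I$. The prior has information $\pi^2\delta^{-2}I$. Apply the van Trees inequality for fixed $U$ and seed, and average using the convexity of the matrix inverse. This gives
\begin{equation}\label{vt}
E\big[(\hat\lambda-\lambda)(\hat\lambda-\lambda)^T\big]\succeq\big(\bar{\mathcal I}+\pi^2(n/d)I\big)^{-1}.
\end{equation}

Put $k=\bar s/d\ge2$, $P=I-\one\one^T/d$ and $A=P\bar{\mathcal I}P$. By \eqref{infoineq}, $v^TAv\le Cnk$ whenever $|v|_\infty\le1$. Hence $A\preceq\diag(D_j)$ with $\sum_jD_j\le C_1nk$, where we take $C_1\ge1$. Split a vector into its coordinates with $D_j\le n$ and those with $D_j>n$, and use $A\preceq nI$ on the second part. This shows that $A\preceq2\diag(D_j\wedge n)$. Now let
\[
w_j=\frac1d\vee\frac{D_j\wedge n}{2C_1n}.
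\]
Then $\sum_jw_j\le1+k/2\le k$, so $w\in\mathcal W(k)$. Since $\bar{\mathcal I}\preceq2A+n\one\one^T/d$, the matrix inverted in \eqref{vt} is at most $CnF(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{subset}]
Use the same prior on the coordinates in $J$ only. Then \eqref{vt} holds for these coordinates, with the principal submatrix $\bar{\mathcal I}_J$. Average \eqref{infoineq} over vectors $v$ with independent random signs on $J$ and zeros elsewhere. This gives $\tr\bar{\mathcal I}_J\le Cn(\bar s+r)/d$. We also have $\tr\bar{\mathcal I}_J\le nr/2$, and the prior adds $\pi^2nr/d$ to the trace. Conclude with the inequality $\tr(A^{-1})\ge r^2/\tr A$ for positive definite $r\times r$ matrices.
\end{proof}

We turn to the estimator, and assume the hypotheses of Theorem \ref{upper}. Running sums are rounded to multiples of $n^{-10}$, and a sample with $|X_t|^2>n$ is replaced by zero. Each sum then occupies $O(\log n)$ bits. Since $P(|X_t|^2>n)\le e^{-cn}$, these changes are negligible in all estimates below. We first need a crude way to find any one eigenvector.

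\begin{lemma}\label{routine}
For each $j$ there is a routine that reads at most $n^{0.9}$ samples once, uses $O(d\log n)$ bits, and returns a unit vector. With probability at least $1-n^{-3}$, this vector is within $n^{-1/3}$ of $\theta_j$ or $-\theta_j$.
\end{lemma}

\begin{proof}
Averaging $\ip{X_t}uX_t$ over $\lceil n^{0.8}\rceil$ fresh samples computes $\Sigma u$ with error at most $\rho|u|$, where $\rho=n^{-0.38}$. This fails with probability at most $n^{-5}$ \cite[Section 4.7]{Vershynin}. Assume that all products below are this accurate.

A \emph{sweep} runs through the points $\mu$ of a grid of mesh at most $\gamma/2$ in $[1,\kappa]$, endpoints included, and through $i=1,\dots,d$. For each pair $(\mu,i)$ it starts from $e_i$ and makes $\lceil C\gamma^{-2}\log n\rceil$ normalized power steps with the matrix
\[
P_\mu=I-(\Sigma-\mu I)^2/(2\kappa^2).
\]
Each step has error $O(\rho)$. For the resulting unit vector $u$, the sweep computes one more product $y\approx\Sigma u$ and sets $\nu=\ip uy$. It \emph{accepts} $(\nu,u)$ if $|y-\nu u|\le n^{-0.36}$.

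An accepted pair has $|\Sigma u-\nu u|\le2n^{-0.36}$. So $\nu$ is within $2n^{-0.36}$ of some eigenvalue, and $u$ is within $Cn^{-0.36}/\gamma\le n^{-1/3}$ of a corresponding unit eigenvector.

Conversely, every eigenvalue $\lambda_l$ produces an accepted pair. Choose $\mu$ and $i$ with $|\mu-\lambda_l|\le\gamma/4$ and $|\ip{\theta_l}{e_i}|\ge d^{-1/2}$. Then $P_\mu$ has spectrum in $[1/2,1]$, top eigenvector $\theta_l$, and gap at least $\Gamma=\gamma^2/(4\kappa^2)$. Let $x$ be the tangent of the angle between the iterate and the line through $\theta_l$. As long as $x\le\sqrt d$, one step replaces $x$ by at most $(1-\Gamma/2)x+C\rho\sqrt d$. So $x\le\sqrt d$ throughout, and at the end $x\le C\rho\sqrt d/\Gamma\le n^{-0.37}$. The pair is therefore accepted.

The routine makes two sweeps. In the first it keeps each accepted $\nu$ that is farther than $\gamma/2$ from those already kept. This leaves one value for each eigenvalue. In the second it returns an accepted $u$ whose $\nu$ is within $\gamma/2$ of the $j$th smallest kept value. If the list overflows or no such $u$ is found, it returns $e_1$. The number of products is $O(d\gamma^{-3}\log n)\le n^{0.1}/2$.
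\end{proof}

An accurate eigenvector occupies order $d\log n$ bits, but we can afford only $O(d)$ bits for each tracked eigenvector. We therefore spend most samples on coarse vectors, and correct their bias with finer vectors on shorter stretches of the stream.

\begin{proof}[Proof of Theorem \ref{upper}]
\emph{The scheme.} Let $2^h$ be the largest power of two not exceeding $d\wedge(s/(C_2d))$, where $C_2$ is a large constant. Sort the indices by decreasing $w_j$ and cut the list into groups of size $2^h$, the last possibly smaller. Let $w_B$ be the largest weight in the group $B$. Except for the first group, $w_B$ is at most the average weight in the preceding group. Hence $\sum_Bw_B\le1+2^{-h}\sum_jw_j\le Cp$. Assign the groups to the passes cyclically. The groups in any one pass then have $\sum w_B\le C$.

For each group $B$, form a binary tree of depth $h$ by repeated halving, so that a node at level $l$ has at most $2^{h-l}$ indices. Visit the nonempty nodes depth first. At a node of level $l$, do the following.
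\begin{enumerate}
\item For each $j$ in the node, call the routine of Lemma \ref{routine} on the next odd-numbered samples. If $l=h$, let $V_{j,l}$ be its output. If $l<h$, obtain $V_{j,l}$ by rounding each coordinate of the output, independently and without bias, to one of the two nearest multiples of $4^{-l}d^{-1/2}$. Keep these vectors until the subtree is finished.
\item Put $\Delta_{j,l}=V_{j,l}V_{j,l}^T-V_{j,l-1}V_{j,l-1}^T$, with $V_{j,-1}=0$. For all $j$ in the node, average $X_t^T\Delta_{j,l}X_t$ over the next $N_{j,l}=\lceil c_1nw_B4^{-l}\rceil$ even-numbered samples. Add the result to a register $\bar\lambda_j$, which starts at zero.
\end{enumerate}

There are at most $2d^2$ nodes and calls in total. Apart from the ceilings, step (2) uses at most $2c_1nw_B$ samples for the group $B$. So every pass fits into the stream if $c_1$ is small. For $l<h$, the vector $4^l\sqrt d\,V_{j,l}$ is an integer vector of length at most $2\cdot4^l\sqrt d$. There are at most $(C4^l)^d$ such vectors. The total storage is therefore at most
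\[
Cd\log n+C\sum_{l<h}2^{h-l}(l+1)d\le Cd\log n+C2^hd\le s .
\]

\emph{The error of $\bar\lambda$.} Some call fails with probability at most $2d^2n^{-3}$. Since always $|V_{j,l}|\le2$, this event contributes at most $I/n$ to the error matrix. Condition on the odd-numbered samples, and assume that all calls succeed. Given also the roundings, the means telescope:
\[
E\bar\lambda_j=V_{j,h}^T\Sigma V_{j,h}=\lambda_j+O(n^{-2/3}).
\]
The bias vector thus has squared length $O(dn^{-4/3})\le1/n$.

To bound the variance, let $D_{j,l}=V_{j,l}V_{j,l}^T-\theta_j\theta_j^T$. These matrices are independent, and $|D_{j,l}|\le C4^{-l}$. The rounding error has a diagonal covariance with entries at most $16^{-l}/d$, so
\[
|ED_{j,l}|\le2n^{-1/3}+16^{-l}d^{-1/2}\le C4^{-l}d^{-1/2}.
\]
Take any numbers $x_j$ and levels $l(j)$. Independence and the Cauchy--Schwarz inequality give $E|\sum_jx_jD_{j,l(j)}|^2\le C\sum_jx_j^216^{-l(j)}$. Moreover $\Delta_{j,l}=D_{j,l}-D_{j,l-1}$ for $l\ge1$, $\Delta_{j,0}=\theta_j\theta_j^T+D_{j,0}$, and the matrices $\theta_j\theta_j^T$ are orthonormal. Therefore
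\begin{equation}\label{orth}
E\Big|\sum_jx_j\Delta_{j,l(j)}\Big|^2\le C\sum_jx_j^2\,16^{-l(j)} .
\end{equation}

For $g\in\mathbb R^d$, write $\ip g{\bar\lambda}=\sum_{t\text{ even}}X_t^TA_tX_t$. Here $A_t$ is the sum of $g_j\Delta_{j,l}/N_{j,l}$ over the pairs $(j,l)$ that use the sample $t$. Each $j$ occurs at most once in $A_t$, because it is treated in only one pass. Given the roundings, the variance of $\ip g{\bar\lambda}$ is at most $2\kappa^2\sum_t|A_t|^2$. By \eqref{orth}, its expectation is at most
\[
C\sum_{j,l}\frac{g_j^2\,16^{-l}}{N_{j,l}}\le\frac Cn\sum_j\frac{g_j^2}{w_j}.
\]
So the error matrix of $\bar\lambda$ is at most $(C/n)\diag(w)^{-1}$.

\emph{Adding the trace.} In the first pass, also compute $\hat\tau=n^{-1}\sum_t|X_t|^2$. It has mean $\ip\lambda\one$ and variance at most $2\kappa^2d/n$. Output
\[
\hat\lambda=F(w)^{-1}\big(\diag(w)\bar\lambda+\hat\tau\one/d\big).
\]
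Then $F(w)(\hat\lambda-\lambda)$ is a sum of two vectors whose second moment matrices are at most $(C/n)\diag(w)$ and $(C/n)\one\one^T/d$. Its own second moment matrix is thus at most $(C/n)F(w)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $k=ps/d\ge2$. The lower bound in \eqref{setrate} follows from Theorem \ref{subset}, since $r\le d\le\bar s$. For the upper bound, take $w_j=1\wedge((k-1)/r)$ on $J$ and $w_j=1/d$ elsewhere, and use $F(w)^{-1}\preceq\diag(w)^{-1}$.

For \eqref{linrate}, the Sherman--Morrison formula gives
\[
g^TF(w)^{-1}g=\min_{a\in\mathbb R}\Big(\sum_j\frac{(g_j-a)^2}{w_j}+da^2\Big).
\]
By the Cauchy--Schwarz inequality, this is at least $\min_a|g-a\one|_1^2/\sum_jw_j$. It is also at least $|g|^2/2$, because $F(w)\preceq2I$. Theorem \ref{lower}, applied to $\hat\lambda=\hat\psi g/|g|^2$ when $g\ne0$, gives the lower bound.

For the upper bound, let $a$ be a median of the $g_j$, so that $da^2\le2|g|^2$. Take
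\[
w_j=\frac1d\vee\Big(1\wedge\frac{(k-1)|g_j-a|}{|g-a\one|_1}\Big),
\]
with $0/0=0$. Then $w\in\mathcal W(k)$ and $g^TF(w)^{-1}g\le C|g|^2+|g-a\one|_1^2/(k-1)$. Apply Theorem \ref{upper} and output $\hat\psi=\ip g{\hat\lambda}$.
\end{proof}

\section{Conclusion}

We found the optimal rate for estimating eigenvalues with limited storage. Storage of $O(d)$ numbers suffices for the offline rate on any one eigenvalue, extreme or interior. Each further eigenvalue costs order $d$ more bits. Table \ref{tab} lists some cases of Corollary \ref{cor}.

\begin{table}[ht]
\centering
\caption{Order of the local minimax squared error, for $s\ge Cd\log n$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Target & Offline & One pass, $s$ bits\\
\hline
Trace & $d/n$ & $d/n$\\
One eigenvalue & $1/n$ & $1/n$\\
Any $r$ eigenvalues & $r/n$ & $(r/n)(1\vee rd/s)$\\
Sum of the $r$ largest, $r\le d/2$ & $r/n$ & $(r/n)(1\vee rd/s)$\\
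Whole spectrum & $d/n$ & $(d/n)(1\vee d^2/s)$\\
\hline
\end{tabular}
\end{table}

Several questions remain.
\begin{enumerate}
\item The estimator of Theorem \ref{upper} knows $\kappa$ and $\gamma$, and it needs $n$ to exceed a large power of $d/\gamma$. How early can the optimal rate be reached, and can a recursion of Krasulina's type reach it?
\item Our constants depend on $\kappa$. For a decaying spectrum, is the cost of an eigenvalue given by an effective rank in place of $d$?
\item For $s$ much smaller than $d$, Theorem \ref{subset} bounds the risk for $\lambda_1$ below by $cd/(sn)$ in one pass. We have no matching estimator for general spectra in this range.
\item With several passes, the factor $\log^2d$ enters only in Lemma \ref{R2}. We do not know whether it can be removed.
\end{enumerate}

\end{document}
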